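# Attained Service Time Reporting in Large Scale Systems: The Price of Not Knowing the Job Size Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider FCFS servers under load $\lambda<1$, where each arriving job samples $d$ servers that report their queue length and the exact attained service time of the job in service. Hellemans and Van Houdt observed numerically that simple policies, which do not know the job size distribution, come close to the Least Expected Workload policy, which does. We ask whether one such policy can do so for *every* distribution.

Up to a factor that depends only on the load, it can. We give a memoryless policy that looks at gaps between the $d$ reported times. In the cavity model, for every $d\ge2$ and every phase-type distribution, its mean waiting time is at most $72/(1-\lambda)$ times that of any policy that knows the distribution and sees the same reports.

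For each fixed load and sufficiently large $d$, we also obtain results that need no independence assumption. They concern initially empty systems in which first the number of servers and then the time horizon tend to infinity. Our policy then loses a factor of at most $144$. In contrast, every idle-first policy that ranks each server by a fixed function of its own report loses a factor of at least $d/11$ on some phase-type distribution.

## 1 Introduction

Dispatchers in large clusters often assign a job to one of $d$ randomly sampled servers. The SQ($d$) policy picks the shortest sampled queue [11, 12], and the LL($d$) policy picks the smallest workload [2, 6]. The latter requires job sizes, which are rarely known. Hellemans and Van Houdt [7] proposed that servers report the attained service time, or *age*, of the job in service, which is easy to measure. Age-based assignment is also discussed in [8, Appendix F.3].

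The benchmark in [7] is the Least Expected Workload policy LEW($d$), which uses the job size distribution to convert an age into an expected residual service time. Six policies that do not use the distribution are compared with it, and several come close on mixtures of short and long jobs. All six are *index policies*: each report is mapped to a value and the smallest value wins.

The meaning of an age, however, depends on the distribution. With deterministic sizes the oldest job finishes first, while with hyperexponential sizes it is the one to avoid. Favouring young jobs can cost a factor of order $d$, and favouring old jobs can cost an unbounded factor. How much must a dispatcher lose if it does not know which situation it is in?

Our starting point is that the $d$ reported ages form a sample from a non-increasing density. This sample is too small to estimate expected residual times, as these may be dominated by job sizes that it almost never reveals. It is nevertheless sufficient to choose a server. We prove the following.

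1. We introduce the Smallest Age Gap policy SAG($d$), which uses no memory and no knowledge of the load or the job size distribution. When all sampled servers are busy, the mean residual time it selects in the cavity model is at most $72$ times the best achievable with knowledge of the distribution. This gives a factor $72/(1-\lambda)$ for the mean waiting time.
2. If $d^2\lambda^d\le1/10$, we obtain a factor $144$ without assuming asymptotic independence, for large systems that start empty. Here the competitor may also use the entire past.
3. In the same sense, if $d\ge10$ and $d^4\lambda^d\le10^{-4}$, every idle-first index policy that does not know the distribution can be $d/11$ times worse than LEW($d$). Under these conditions, no idle-first memoryless policy without that knowledge guarantees a factor below $1.05$.

To our knowledge, no guarantee of this type was available for dispatching with age reports. For preemptive single server scheduling, distribution-free guarantees appear in [1], and a policy learned from samples of job sizes is analysed in [4]. Competing with an optimum that knows the distribution is the aim of prior-independent mechanism design, see e.g. [3]. The closest problem there is that of Hartline and Roughgarden [5], who *maximize* the inverse hazard rate of a selected bidder under incentive constraints. We *minimize* the inverse hazard rate of the selected age, so that rare mistakes can be arbitrarily expensive. Estimating hazard rates from spacings is a classical idea [10].

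Section 2 describes the model, and Section 3 defines the policies and states the results. Section 4 analyses SAG($d$), and Section 5 treats finite systems. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Model Description

There are $N$ identical FCFS servers, and jobs arrive as a Poisson process of rate $\lambda N$ with $0<\lambda<1$. Job sizes are i.i.d. copies of a positive random variable $S$ with mean one. Set
$$g(a)=\mathbb P(S>a),\qquad \bar G(a)=\int_a^\infty g(x)\,dx,\qquad m(a)=\frac{\bar G(a)}{g(a)}=\mathbb E[S-a\mid S>a],$$
where $m$ is defined wherever $g>0$. The function $g$ is a non-increasing, right-continuous probability density. We assume that $m$ is bounded, as it is for every phase-type (PH) distribution. No constant below depends on this bound.

Each arrival samples $d\ge2$ distinct servers uniformly at random and must join one of them. A sampled server reports its queue length $\ell$ and, if it is busy, the exact age $a$ of the job in service. The layers used in [7] are functions of this report.

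Policies have no information on the size of an unfinished job other than its age. A job that joins a busy server therefore has conditional mean waiting time $\ell-1+m(a)$. We call a policy

- *local* if it uses only the $d$ current reports and fresh randomness, in a way that does not depend on $N$;
- *idle-first* if it picks an idle server whenever one is sampled;
- *oblivious* if it is the same for all job size distributions of mean one. It may depend on $d$ and $\lambda$.

We measure the mean waiting time in two ways.

**The cavity model** [2, 7]. Consider a local policy and a single server with potential arrivals at rate $\lambda d$. At each of these, the policy chooses between this server and $d-1$ independent servers whose states have law $\pi$. We call $\pi$ a fixed point if it is stationary for the single server. The mean waiting time at a fixed point is denoted by $W^{\rm cav}$.

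**Finite systems.** Start the $N$ servers empty, and let $W_{N,T}$ be the expected total waiting time of the jobs arriving in $[0,T]$, divided by $\lambda NT$. Set
$$\overline W=\limsup_{T\to\infty}\limsup_{N\to\infty}W_{N,T},\qquad \underline W=\liminf_{T\to\infty}\liminf_{N\to\infty}W_{N,T}.$$

## 3 Load Balancing Policies

The policies defined here are local and idle-first, so we only describe what they do when all sampled servers are busy.

### 3.1 Index Policies

An index policy is given by a measurable map $\xi(a,\ell)$ into $[0,\infty)^n$, ordered lexicographically. It picks the server with the smallest value and breaks ties uniformly. This is the framework of [7], except that we allow exact ages and require no monotonicity.

The Least Attained Service policy LAS($d$) has $\xi=a$ and is oblivious. The policy LEW($d$) has $\xi=\ell-1+m(a)$ and is not.

### 3.2 Smallest Age Gap (SAG($d$))

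Let $K$ be the unique power of two in $(d/3,2d/3]$, and sort the ages as $a_1\ge\dots\ge a_d$. Scores are given as follows:

- for each $j\in\{1,2,4,\dots\}$ with $2j\le K$, the server of rank $2j$ gets the score $a_j-a_{2j}$;
- the server of rank $d$ gets the score $\frac29\,d\,a_d$.

The job joins the server with the smallest score, with ties going to the larger rank.

The gap $a_j-a_{2j}$ is the distance over which the number of older sampled jobs halves. A small gap is thus evidence that jobs of age $a_{2j}$ end soon. The last score exploits the fact that $d\,a_d$ has the same mean as the residual time of the youngest job, see (3) below.

### 3.3 Performance Guarantees

**Theorem 3.1.** *Let $d\ge2$ and $0<\lambda<1$, and let the job sizes be as in Section 2.*

*(a) In the cavity model SAG($d$) has a unique fixed point. For every local policy $P$ and each of its fixed points,*
$$W^{\rm cav}(\mathrm{SAG})\le72\Big(1+\frac{d\lambda^d}{1-\lambda^d}\Big)W^{\rm cav}(P)\le\frac{72}{1-\lambda}\,W^{\rm cav}(P).$$

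*(b) If $d^2\lambda^d\le1/10$, then $\overline W(\mathrm{SAG})\le144\,\underline W(P)$ for every policy $P$, local or not.*

*In both parts $P$ may know the job size distribution.*

**Theorem 3.2.** *Let $d\ge10$ and $d^4\lambda^d\le10^{-4}$, and let $P$ be oblivious, local and idle-first.*

*(a) If $P$ is an index policy, then $\underline W(P)\ge\frac d{11}\,\overline W(\mathrm{LEW})$ for some PH distribution of mean one.*

*(b) In any case, $\underline W(P)\ge1.05\,\overline W(\mathrm{LEW})$ for some PH distribution of mean one.*

For any fixed $\lambda<1$, the conditions in both theorems hold for all large $d$.

## 4 Model Analysis

### 4.1 The Selection Problem

A *selection rule* $\sigma$ chooses coordinate $i$ of an age vector $x\in[0,\infty)^d$ with probability $\sigma_i(x)$. Suppose the ages are i.i.d. with density $g$. The mean of $m$ at the chosen age, and its minimum over all rules, are
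$$c(\sigma)=\int\sum_i\sigma_i(x)\bar G(x_i)\prod_{j\ne i}g(x_j)\,dx,\qquad c^*=\int\min_i\Big(\bar G(x_i)\prod_{j\ne i}g(x_j)\Big)dx.\tag{1}$$

**Proposition 4.1.** $c(\mathrm{SAG})\le72\,c^*$.

We bound the cost of SAG($d$) in terms of its winning score, and then bound the winning score in terms of $c^*$.

Let $X_1>\dots>X_d$ be the sorted ages and $u_i=\bar G(X_i)$. The $u_i$ are uniform order statistics. In particular, given $X_k,\dots,X_d$, the ratios $u_i/u_k$ with $i<k$ are the order statistics of $k-1$ independent uniforms on $[0,1]$. As $g$ is non-increasing,
$$m(y)\ge m(x)\,\bar G(y)/\bar G(x)\qquad\text{for }x\le y.\tag{2}$$
We also have
$$\mathbb E[m(X_d)]=d\int_0^\infty\bar G(x)^d\,dx=d\,\mathbb E[X_d]\le d\,c^*.\tag{3}$$
To see the inequality, attach independently to each unsorted age $a$ a residual time distributed as $S-a$ given $S>a$. These residual times are i.i.d. with tail $\bar G$, so their minimum has mean $\mathbb E[X_d]$. Given the ages, its mean is at most $\min_i m(X_i)$.

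Let $I$ be the rank chosen by SAG($d$), and write
$$\theta=\tfrac29,\qquad D_j=X_j-X_{2j},\qquad D=\min_jD_j,\qquad B=\min(\theta dX_d,D).$$
Here $j$ ranges over the powers of two with $2j\le K$, and $D=\infty$ if there are none. Finally, set $q=K/d$ and $r=d-K$. Since $1/3<q\le2/3$, we have $r\ge d/3$ and $\theta d\le qr$.

### 4.2 The Cost of Following a Gap

**Lemma 4.2.** $\mathbb E[m(X_I);\,I\ne d]\le9.3\,\mathbb E[B]$.

*Proof.* The event $m(X_I)\le5B$ contributes at most $5\,\mathbb E[B]$. For the remainder, fix $j$ and condition on $\mathcal F=\sigma(X_{2j},\dots,X_d)$. This determines $\mu=m(X_{2j})$ and the smallest score $b$ among the ranks larger than $2j$.

Put $v_i=u_i/u_{2j}$. For each power of two $i\le j$, monotonicity of $g$ gives
$$D_i\ge\frac{u_{2i}-u_i}{g(X_{2j})}=\mu(v_{2i}-v_i).$$
The difference $v_{2i}-v_i$ is a sum of $i$ uniform spacings, so for $0\le t\le1$,
$$\mathbb P(D_i\le\mu t\mid\mathcal F)\le\mathbb P(\mathrm{Bin}(2j-1,t)\ge i).\tag{4}$$
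Summing over $i$ yields $\mathbb P(\min_{i\le j}D_i\le\mu t\mid\mathcal F)\le(2j-1)t$. Hence
$$\mathbb E[B\mid\mathcal F]\ge\int_0^b\Big(1-\frac{(2j-1)y}{\mu}\Big)_+dy\ge\frac12\min\Big(b,\frac{\mu}{2j-1}\Big).\tag{5}$$

If $I=2j$ and $\mu>5B$, then $D_j\le\mu t$ with $t=\min(b/\mu,1/5)$. For $t\le1/5$,
$$\mathbb P(\mathrm{Bin}(2j-1,t)\ge j)\le4^{j-1}t^j(1-t)^{j-1}\le t\,(16/25)^{j-1}.$$
Combining this with (4) and (5), we find
$$\mathbb E[m(X_I);\,I=2j,\ m(X_I)>5B]\le2\max\Big(1,\frac{2j-1}5\Big)\Big(\frac{16}{25}\Big)^{j-1}\mathbb E[B].$$
For $j=1,2,4,8,16$ the coefficients are at most $2$, $1.28$, $0.735$, $0.264$ and $0.016$. Those for larger powers of two sum to less than $0.001$, so the total is below $4.3$. ∎

### 4.3 The Cost of Choosing the Youngest Job

Let $\mathcal H=\sigma(X_1,\dots,X_K)$, which determines $D$, and let $Z=1-u_K/u_d$. Given $\mathcal H$, the age $X_d$ has tail
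$$H(x)=\Big(\frac{\bar G(x)-u_K}{1-u_K}\Big)^r,\qquad 0\le x<X_K,$$
and density $rg(x)H(x)/(\bar G(x)-u_K)$. Since $m(X_d)Z=(u_d-u_K)/g(X_d)$, every $\mathcal H$-measurable $z\in[0,\infty]$ satisfies
$$\mathbb E[m(X_d)Z;\,X_d\le z\mid\mathcal H]=r\,\mathbb E[\min(X_d,z)\mid\mathcal H].\tag{6}$$

**Lemma 4.3.** $\mathbb E[m(X_d);\,I=d]\le9\,\mathbb E[B]+6c^*$.

*Proof.* Taking $z=D/(\theta d)$ in (6) gives $\mathbb E[m(X_d)Z;\,I=d]=\frac r{\theta d}\mathbb E[B]$. The event $Z\ge r/(2d)$ therefore contributes at most $\frac2\theta\mathbb E[B]=9\,\mathbb E[B]$.

The variable $Z$ is independent of $X_d$ and is distributed as the $r$-th smallest of $d-1$ uniforms. Thus
$$\mathbb P\Big(Z<\frac r{2d}\Big)=\mathbb P\Big(\mathrm{Bin}\big(d-1,\tfrac r{2d}\big)\ge r\Big)\le2^{-r}\Big(1+\frac r{2d}\Big)^{d-1}\le\Big(\frac{\sqrt e}2\Big)^{d/3}.$$
By (3), this event contributes at most $d(\sqrt e/2)^{d/3}c^*$. The supremum of this coefficient over $d>0$ is $3/(e(\ln2-\frac12))<6$. ∎

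### 4.4 Bounding the Winning Score

In the next two lemmas $d\ge3$, so that $K\ge2$. We compare $B$ with
$$C=\min(q\,m(X_d),D).$$

**Lemma 4.4.** $\mathbb E[B]\le(1+1/r)\,\mathbb E[C]$.

*Proof.* All expectations in this proof are conditional on $\mathcal H$. Let $z=\inf\{x<X_K:q\,m(x)\ge D\}$, with $z=X_K$ if the set is empty. On $\{X_d<z\}$ we have $C=q\,m(X_d)$. Using (6), $Z\le1$ and $\theta d\le qr$, we obtain
$$\mathbb E[B;X_d<z]\le\theta d\,\mathbb E[\min(X_d,z)]\le q\,\mathbb E[m(X_d);X_d<z]=\mathbb E[C;X_d<z].$$
This finishes the proof if $z=X_K$.

Otherwise $q\,m(z)\ge D$ by right-continuity, and (2) gives $C\ge D\,u_d/\bar G(z)$ on $\{X_d\ge z\}$. Given this event, $u_d$ is the largest of $r$ uniforms on $[u_K,\bar G(z)]$, so its mean is at least $\frac r{r+1}\bar G(z)$. Since $B\le D$, it follows that $\mathbb E[C;X_d\ge z]\ge\frac r{r+1}\mathbb E[B;X_d\ge z]$. ∎

The second lemma rests on the fact that an age with a small residual time forces small gaps among the samples just below it.

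**Lemma 4.5.** $\mathbb E[C]\le\frac{16}5c^*$.

*Proof.* Condition on $X_d=x$. Let $\gamma$ be the conditional mean of $C$, and put $v_i=u_i/u_d$. Fix $t\ge x$ with $v:=\bar G(t)/\bar G(x)>0$. The number $n$ of ages above $t$ is $\mathrm{Bin}(d-1,v)$.

If $n<K/2$, let $j$ be the least power of two larger than $n$. Then $2j\le K$, $j\le\max(1,2n)$ and $X_j\le t$, so that
$$C\le D_j\le\frac{u_{2j}-u_j}{g(t)}=\frac{m(t)}v(v_{2j}-v_j).$$
Given $n$, the difference $v_{2j}-v_j$ has mean $j(1-v)/(d-n)$. If instead $n\ge K/2$, then (2) gives $C\le q\,m(x)\le K\,m(t)/(dv)$.

Let $n'$ be $\mathrm{Bin}(d,v)$. It is stochastically larger than $n$, and $\mathbb P(n=k)\frac{1-v}{d-k}=\frac1d\mathbb P(n'=k)$ for $k<d$. Therefore
$$\gamma\le\frac{m(t)}{dv}\Big(\mathbb E[\max(1,2n');\,n'<K/2]+K\,\mathbb P(n'\ge K/2)\Big)\le\frac{m(t)}{dv}\big(2dv+(1-v)^d\big).$$
In other words, $m(t)\ge\gamma\,\psi(v)$ for the increasing function $\psi(v)=dv/(2dv+(1-v)^d)$.

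This is a deterministic inequality, valid for every such $t$. Applying it to the sampled ages gives $\min_im(X_i)\ge\gamma\,\psi(v_1)$. It remains to show that $\mathbb E[\psi(v_1)]\ge5/16$.

Bernoulli's inequality gives $1-2\psi(v)\le(1-v)^d/(1+dv)$, and $v_1$ has density $(d-1)(1-v)^{d-2}$. Substituting $s=(d-1)v$, we get
$$\mathbb E[1-2\psi(v_1)]\le\int_0^\infty\frac{e^{-2s}}{1+s}\,ds\le\int_0^\infty e^{-2s}\Big(1-\frac{3s}4+\frac{s^2}4\Big)ds=\frac38.$$
The second inequality holds because $(1+s)(1-3s/4+s^2/4)=1+s(1-s)^2/4$. Averaging over $x$ completes the proof. ∎

*Proof of Proposition 4.1.* If $d\ge24$, then $r\ge8$, and Lemmas 4.4 and 4.5 give $\mathbb E[B]\le3.6\,c^*$. By Lemmas 4.2 and 4.3,
$$c(\mathrm{SAG})\le(18.3\cdot3.6+6)\,c^*\le72\,c^*.$$
If $d\le23$, then (3) gives $\mathbb E[B]\le\theta d\,c^*$ and $\mathbb E[m(X_d)]\le d\,c^*$. Lemma 4.2 now yields $c(\mathrm{SAG})\le(9.3\,\theta+1)\,d\,c^*\le72\,c^*$. ∎

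### 4.5 Obtaining the Mean Waiting Time

Every selection rule $\sigma$ defines an idle-first policy $P_\sigma$ that ignores queue lengths when all sampled servers are busy. The next proposition uses the classical embedded chain argument behind the Pollaczek–Khinchine formula. Write $p=\lambda^d$.

**Proposition 4.6.** *Every fixed point of a local policy has $W^{\rm cav}\ge p\,c^*$. The policy $P_\sigma$ has a unique fixed point, and*
$$W^{\rm cav}(P_\sigma)\le p\Big(1+\frac{dp}{1-p}\Big)c(\sigma).$$

*Proof.* At a fixed point the server accepts jobs at rate $\lambda$, by symmetry. Services thus start at rate $\lambda$, and the server is busy with age in $da$ with probability $\lambda g(a)\,da$. All $d$ sampled servers are busy with probability $p$, and their ages are then i.i.d. with density $g$. This proves the first claim.

Let $\phi(a)/d$ be the probability that $\sigma$ picks a randomly placed age $a$ among $d-1$ independent ages with density $g$. Then $\phi\le d$, $\int\phi g=1$ and $\int\phi\bar G=c(\sigma)$. At any fixed point of $P_\sigma$, the arrival rate must be $p\phi(a)$ at age $a$ and $\lambda(1-p)/(1-\lambda)$ when the server is idle.

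With these rates, the number $A$ of arrivals during a service is mixed Poisson with parameter $p\Phi(S)$, where $\Phi(s)=\int_0^s\phi$. Hence $\mathbb E[A]=p<1$. Busy periods have mean $1/(1-p)$, and the server is busy a fraction $\lambda$ of the time. The unique stationary law of this queue has age density $\lambda g$, so it is the unique fixed point.

The number $Y$ of jobs waiting when a service starts satisfies $Y\overset d=(Y+A-1)_+$, with $A$ independent of $Y$. This gives $\mathbb E[Y]=\mathbb E[A(A-1)]/(2(1-p))$. The mean waiting time accumulated during one service is $\mathbb E[Y]+p\int\phi\bar G$. Consequently
$$W^{\rm cav}(P_\sigma)=p\,c(\sigma)+\frac{p^2\,\mathbb E[\Phi(S)^2]}{2(1-p)}.\tag{7}$$
Finally,
$$\mathbb E[\Phi(S)^2]=2\int_0^\infty\phi(a)\int_a^\infty\phi(b)g(b)\,db\,da\le2d\,c(\sigma).\qquad∎$$

Theorem 3.1(a) follows from Propositions 4.1 and 4.6, because $d\lambda^d/(1-\lambda^d)\le\lambda/(1-\lambda)$.

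## 5 Finite Systems

We now drop the cavity model. For a local idle-first policy $P$, let $\sigma^P$ be the selection rule it applies when all $d$ queue lengths equal one. Set $\kappa=3d\lambda^d$, and let $c_\kappa(\sigma)$ be the first integral in (1) with the extra weight $e^{-\kappa\sum_jx_j}$.

**Proposition 5.1.**

*(a) Every policy satisfies $\underline W\ge\lambda^dc^*$.*

*If $d^2\lambda^d\le1/10$, then moreover:*

*(b) $\overline W(P_\sigma)\le(1-\kappa)^{-d-1}\lambda^dc(\sigma)$ and $\overline W(\mathrm{LEW})\le(1-\kappa)^{-d-1}\lambda^dc^*$;*

*(c) every local idle-first policy $P$ satisfies $\underline W(P)\ge(1-\kappa)\lambda^dc_\kappa(\sigma^P)$.*

*Proof.* (a) Let $f(y)$ be the expected fraction of servers that are busy with $m(\text{age})>y$, averaged over $[0,T]$. All $d$ samples fall in a given set of $n$ servers with probability at least $((n-d)_+/N)^d$. By Jensen's inequality,
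$$W_{N,T}\ge\int_0^\infty\big(f(y)-d/N\big)_+^d\,dy.$$
We only need to consider pairs $(N,T)$ with $W_{N,T}\le\lambda^dc^*$. Let $h=\sqrt T$. By Markov's inequality, the expected number of services started by time $T-h$ is at least $\lambda N(T-2h)-\lambda NTc^*/h$. Following each of these for time $h$ gives
$$f(y)\ge\lambda\Big(1-\frac{2+c^*}h\Big)\int_0^h\mathbf 1\{m(a)>y\}\,g(a)\,da.$$
Since $c^*=\int_0^\infty(\int\mathbf 1\{m>y\}\,g)^d\,dy$, Fatou's lemma proves (a).

*A coupling for (b) and (c).* We have $(d+1)\kappa\le0.45$. Let $\rho=\lambda(1+1/d)$, so that $\lambda/(1-\kappa)<\rho$. Let $\tau$ be the first time at which more than $\rho N$ servers are busy. Before $\tau$:

- a sample is entirely busy with probability at most $\rho^d\le3\lambda^d$;
- a given server lies in an entirely busy sample with probability at most $d\rho^{d-1}/N\le\kappa/(\lambda N)$.

In particular, a busy server receives jobs at rate at most $\kappa$.

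Take a Poisson process of *launches* with rate $\lambda N$. Each launch carries an independent uniform mark and starts an independent virtual busy period of an M/G/1 queue with arrival rate $\kappa$. Up to $\tau$ we construct the real system by thinning.

A launch is accepted if its mark exceeds the current probability of an entirely busy sample. It is then placed at an idle server, chosen with the conditional law prescribed by the policy. This server uses the job sizes of the virtual busy period, in order. Until it empties, it accepts each virtual arrival with probability equal to its real arrival rate divided by $\kappa$. This construction has the correct transition rates. A real busy period ends no later than its virtual one, and their ages agree while it lasts.

At a time $t<\tau$ we therefore have two inclusions.

- The real ages are among the virtual ages. The latter form a Poisson process $\Pi_t^+$ with intensity at most $\lambda Ng(a)/(1-\kappa)$. This follows from Wald's identity, as a virtual busy period contains $1/(1-\kappa)$ services on average.
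- Consider the launches with mark above $3\lambda^d$ that are still serving their first job and have had no virtual arrival. Each is a real server with queue length one. Their ages form a Poisson process $\Pi_t^-$ with intensity $\lambda N(1-3\lambda^d)g(a)e^{-\kappa a}$ on $[0,t]$.

A union bound over the launches gives
$$\mathbb P(\tau\le T)\le\lambda NT\;\mathbb P\big(\mathrm{Poisson}(\lambda N/(1-\kappa))>\rho N-1\big),$$
which is exponentially small in $N$. As $m$ is bounded, all quantities below are bounded by polynomials in the numbers of arrivals and launches in $[0,T]$. By the Cauchy–Schwarz inequality, $\{\tau\le T\}$ contributes $o(1)$ to their means.

We use that the $d$-th factorial moment measure of a Poisson process is the $d$-fold product of its intensity measure [9, Chapter 4]. Each ordered sample has probability $(1+o(1))N^{-d}$.

(b) Summing over tuples from $\Pi_t^+$ shows that the residual service time met by an arrival under $P_\sigma$ has mean at most $(\lambda/(1-\kappa))^dc(\sigma)+o(1)$. Let $Q(t)$ be the total number of waiting jobs. Before $\tau$, the number of waiting jobs at the chosen server has conditional mean at most $\kappa Q(t)/(\lambda N)$. Since $\mathbb E\int_0^TQ(t)\,dt\le\lambda NT\,W_{N,T}<\infty$,
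$$W_{N,T}\le\Big(\frac\lambda{1-\kappa}\Big)^dc(\sigma)+\kappa W_{N,T}+o(1).$$
This proves the first bound. Under LEW($d$), the chosen server has no more expected work than the server with the smallest $m$ in the same sample. Applying the two estimates to the latter server proves the second bound.

(c) Keep only the samples taken from $\Pi_t^-$. As $N\to\infty$, they contribute $\lambda^d(1-3\lambda^d)^d$ times the integral defining $c_\kappa(\sigma^P)$, restricted to $[0,t]^d$. Average over $t\in[0,T]$, let $T\to\infty$ and use $(1-3\lambda^d)^d\ge1-\kappa$. ∎

Since $(1-\kappa)^{-d-1}\le1/0.55<2$, Theorem 3.1(b) follows from Propositions 4.1 and 5.1.

## 6 Worst Case Job Size Distributions

We first work with the selection problem. Formula (1) also makes sense if $S$ has an atom at zero, so any non-increasing right-continuous density $g\le1$ may be used. We return to PH distributions in Section 6.3.

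### 6.1 Index Policies

**Lemma 6.1.** *Let $d\ge10$ and let $P$ be an oblivious index policy. Some distribution of mean one, with finite support in $[0,6d^2]$, has $c(\sigma^P)\ge\frac d{4e}c^*$.*

*Proof.* Break ties with independent uniform marks $y$, and order the pairs $(a,y)$ by $(\xi(a,1),y)$. Ties then have measure zero. For every $L$ we can thus choose a downward closed set $A_L$ whose intersection with $[0,L)\times[0,1]$ has Lebesgue measure $L/d$, by taking quantiles one coordinate at a time. Any two such sets are nested. If exactly one sample lies in $A_L$, it is chosen.

Let $M$ be the power of two in $[3d^2,6d^2)$.

*Case 1: $A_L\subseteq A_{2L}$ for some $L\in\{1,2,4,\dots,M/2\}$.* Take $g=\frac1{2L}\mathbf 1_{[0,2L)}$, so that $m(a)=2L-a$ and $c^*=2L/(d+1)$. A sample lies in $A_{2L}$ with probability $1/d$. It lies in $A_{2L}$ and has age below $L$ with probability at least $1/(2d)$. Hence
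$$c(\sigma^P)\ge L\cdot\tfrac12(1-1/d)^{d-1}\ge\frac L{2e}\ge\frac d{4e}c^*.$$

*Case 2: there is no such $L$.* Then $A_M\subseteq A_1$. Take $g=\frac12\mathbf 1_{[0,1)}+\frac1{2M}\mathbf 1_{[0,M)}$. A sample lies in $A_M$ with probability at most $1/d$. Moreover $\bar G(a)\ge(M-a)/(2M)$, so
$$c(\sigma^P)\ge d(1-1/d)^{d-1}\iint_{A_M}\bar G(a)\,da\,dy\ge\frac de\int_0^{M/d}\frac{s}{2M}\,ds=\frac M{4ed}\ge\frac{3d}{4e}.$$
On the other hand, $m\le2$ on $[0,1)$ and $m\le M$ elsewhere. All ages exceed one with probability at most $2^{-d}$, so $c^*\le2+2^{-d}M\le3$. ∎

*Remark.* By (3) and Proposition 5.1, LAS($d$) is within a factor $2d$ of every policy when $d^2\lambda^d\le1/10$. The order $d$ in Theorem 3.2(a) is therefore sharp.

### 6.2 General Oblivious Policies

**Lemma 6.2.** *Let $d\ge10$. For every selection rule $\sigma$, some distribution of mean one, with finite support in $[0,6d^2]$, has $c(\sigma)\ge1.06\,c^*$.*

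*Proof.* Let $s=1-1/d$, and consider
$$g_0=\mathbf 1_{[0,1)},\qquad g_1=\mathbf 1_{[0,s)}+\frac1{100d}\mathbf 1_{[s,s+100)}.$$
We index $m$, $c$ and $c^*$ accordingly. We have $c_0^*=1/(d+1)$. Under $g_1$ we have $m_1(a)=1-a$ for $a<s$ and $m_1\le100$ everywhere. Choosing the largest age below $s$, when there is one, shows that $c_1^*\le\frac1d+\frac1{d+1}+100\,d^{-d}$. Thus $c_0^*+c_1^*\le3/d$.

Let $E$ be the set of age vectors with one coordinate $a\in[s,1)$ and all others below $s$. Its volume is $s^{d-1}\ge1/e$. On $E$ the two distributions call for opposite decisions.

- Under $g_0$ the joint density is $1$, and not choosing $a$ increases the cost by at least $a-s$.
- Under $g_1$ the joint density is $1/(100d)$, and choosing $a$ increases the cost by at least $98$.

Since $a-s\le1/d$, it follows that
$$\big(c_0(\sigma)-c_0^*\big)+\big(c_1(\sigma)-c_1^*\big)\ge0.98\int_E(a-s)\,dx\ge\frac{0.98}{2ed}\ge0.06\,(c_0^*+c_1^*).$$
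The claim therefore holds for $g_0$ or for $g_1$. ∎

### 6.3 Proof of Theorem 3.2

Take the distribution given by Lemma 6.1 or Lemma 6.2 for $\sigma^P$. On its support $\sum_jx_j\le6d^3$. The assumptions $d\ge10$ and $d^4\lambda^d\le10^{-4}$ give
$$R:=(1-\kappa)^{d+2}\,\frac{c_\kappa(\sigma^P)}{c^*}\ge(1-\kappa)^{d+2}e^{-6d^3\kappa}\,\frac{c(\sigma^P)}{c^*}\ge0.998\,\frac{c(\sigma^P)}{c^*}.$$
Thus $R>d/11$ in part (a), and $R>1.05$ in part (b).

Replace each atom at a positive size by an Erlang-$k$ distribution with that mean, and an atom at zero by an exponential distribution with mean $1/k$. Rescale to mean one. This gives PH distributions with $g_k\to g$ almost everywhere and with converging second moments. By Scheffé's lemma, $g_k\to g$ in $L^1$, and $\bar G_k\to\bar G$ pointwise and in $L^1$.

It follows from (1) that $c^*$ converges along this sequence, while $c_\kappa(\sigma^P)$ is lower semicontinuous by Fatou's lemma. The strict lower bound on $R$ therefore persists for large $k$. For such a distribution, Proposition 5.1(b) and (c) give $\underline W(P)\ge R\,\overline W(\mathrm{LEW})$. ∎

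## 7 Conclusions and Future Work

At a fixed load and for large $d$, a memoryless dispatcher with exact age reports needs the job size distribution only to gain a constant factor in mean waiting time. To achieve this it must interpret each age in the light of the other sampled ages, as ranking the servers separately loses a factor of order $d$ in the worst case. This is compatible with the experiments in [7], which concern particular distributions and $d\le20$.

Our constants are not optimized. The factor $72$ improves on the factor $d$ of LAS($d$) in (3) only for $d>72$, and the best constant that is uniform in $d$ for the selection problem lies between $1.06$ and $72$. The finite system results let $N$ grow before $T$, and we do not prove that these limits can be interchanged.

The main remaining question is whether the dependence on the load in Theorem 3.1(a) can be removed. By (7), every policy $P_\sigma$ has $W^{\rm cav}\ge\lambda^{2d}/(2(1-\lambda^d))$, so queue lengths would have to be used in heavy traffic. It would also be useful to know how coarsely the ages can be reported before the constant factor is lost.
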